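# GRADIENT-TIKHONOV METHODS IN BANACH SPACES WITHOUT CONVEXITY OR SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of gradient methods for non-linear ill-posed problems rests on uniform convexity in the solution space. This excludes $L^\infty$, the natural space for the coefficients of differential equations.

We show that this hypothesis can be removed, and we determine what replaces it. Assume the tangential cone condition with any constant $\eta<1$ and a sufficiently close initial guess. In arbitrary Banach spaces and for any convex penalty, we construct a mixed method which terminates whenever the derivative at the solution is weakly compact. Its output satisfies the discrepancy principle, and its penalty exceeds that of the solution by at most a prescribed amount. The method uses only gradient evaluations and convex subproblems that do not involve the forward operator. For deterministic methods whose evaluations carry a positive tolerance, we characterize the pairs of spaces for which the number of evaluations can be bounded uniformly. The only pairs of Lebesgue spaces which fail are $(L^1,L^1)$, $(L^1,L^\infty)$ and $(L^\infty,L^\infty)$.

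For $L^\infty$, with gradients in $L^1$, we give a simple iteration with a self-adjusting weight-function. If the data space has cotype $q$, it reaches the discrepancy principle in $O(\delta^{-q})$ steps, independently of the mesh. In particular, $O(\delta^{-2})$ steps suffice for data in $L^1$ or $L^2$. With suitable penalties, the reconstructions converge in every $L^p$ with $p<\infty$. If the solution is unique and lies in a prescribed separable subspace, they can be made to converge in $L^\infty$ itself.

## 1. Introduction

We consider the ill-posed equation

$$F(x)=y,\tag{1}$$

where $F\colon \mathrm D(F)\subset X\to Y$ is a possibly non-linear map between real Banach spaces. We are given a noise level $\delta>0$ and data $y^\delta$ with

$$\|y-y^\delta\|\le\delta .\tag{2}$$

A solution $x^+$ is sought in the ball $Q:=\{x:\|x-x_0\|\le R\}$. Further *a priori* information is encoded in a convex penalty $\Phi\colon Q\to[0,\infty]$. Variational regularization minimizes the *Tikhonov functional*

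$$T_\alpha(x):=\frac1r\|F(x)-y^\delta\|^r+\alpha\Phi(x),\qquad r\ge1,\ \alpha>0,\tag{3}$$

or, in its constrained form [10], looks for a point attaining

$$m^\delta:=\inf_{S^\delta}\Phi,\qquad S^\delta:=\{z\in Q:\|F(z)-y^\delta\|\le\delta\}.$$

Both problems are non-convex in general. For regularization it is enough to find $x^\delta\in Q$ with

$$\|F(x^\delta)-y^\delta\|\le\tau\delta\qquad\text{and}\qquad \Phi(x^\delta)\le m^\delta+\nu,\tag{4}$$

where $\tau>1$ is fixed and $\nu>0$ is small. The first inequality is the *discrepancy principle*.

Margotti [21] pointed out how hard the minimization becomes in spaces with poor geometry. He proposed to apply a gradient iteration to (3) and to stop it by the discrepancy principle. His analysis uses the tangential cone condition of [11] and requires $X$ to be $s$-convex and locally uniformly smooth. In his experiments on impedance tomography, $L^\infty$ therefore had to be replaced by a weighted $L^p$-space on a fixed mesh, and $L^1$ by $L^{1.01}$.

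The restriction is shared by the wider theory of gradient-type methods, which works with a norm or a functional that is uniformly convex on $X$ [26, 18, 22, 17]. No uniformly convex functional is bounded on a ball of $L^\infty$ or $L^1$ [3]. Such spaces have been reached by Newton-type methods. Kaltenbacher and Previatti de Souza [19] treat general Banach spaces under a compactness assumption and for cone constants $\eta<1/3$. Pieronek and Rieder [25] obtain weak\* convergence in $L^\infty$. In both works the derivative enters an inner optimization problem, whereas we count every use of it. The conditional gradient method [14] needs no convexity of $X$, but its standard analysis requires a convex objective with a Lipschitz gradient. This covers neither $L^1$-data nor the class defined by the cone condition.

In this paper we ask *in which spaces the program of* [21] *can be carried out at all*. Under Assumption 1 below, which consists of the cone condition with any $\eta<1$ and a closeness condition on $x_0$, we prove the following.

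- In arbitrary Banach spaces, (4) is attained after finitely many gradient evaluations whenever $F'(x^+)$ is weakly compact (Theorem 4).
- For deterministic methods and evaluations with a positive tolerance, a bound valid for all problems from $X$ to $Y$ exists if and only if the operators from $X$ to $Y$ are uniformly super weakly compact (Theorem 9). It suffices that *either* space is uniformly convex. For $X=L^\infty$, it is necessary and sufficient that $Y$ has finite cotype.
- If $X=L^\infty$, the gradients lie in $L^1$, and $Y$ has cotype $q$, a weighted gradient iteration reaches the discrepancy principle in $O(\delta^{-q})$ steps. It attains (4) at the price of a logarithmic factor (Theorem 6). For $Y=L^1$, this gives the order $\delta^{-2}$ of the Hilbert space theory although neither space is reflexive.
- The outputs satisfy the error estimates of variational regularization. For suitable penalties they converge strongly, and for unique solutions in a prescribed separable subspace even in the norm of $L^\infty$ (Theorem 12).

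Several ingredients are borrowed. Our general method is a cutting-plane scheme [20]. Its organization in stages, and the triangular pattern in its analysis, come from the double oracle algorithms of learning theory, see Assos et al. [1]. Its inner loop is regret matching [12]. The weights in $L^\infty$ and estimate (14) are those of AdaGrad [8, 23]. The blocking argument in Lemma 7 goes back to James [15], and the penalty in Theorem 12(c) to Kadec's renorming method [6]. Dimension-dependent lower bounds for general convex minimization are classical [24], and the role of super-reflexivity in online optimization is known [27]. What connects these tools to non-linear ill-posed problems is estimate (9), which controls all gradients by one operator. Grothendieck's theorem and its extension by Maurey then bound the growth of the weights.

Section 2 collects the facts from Banach space theory that we need. The methods are introduced in Section 3 and analyzed in Section 4. Section 5 treats a conductivity problem.

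## 2. Some geometry of Banach spaces and operators

Let $A\in\mathcal L(X,Y)$ and $\theta>0$. A finite or infinite sequence $h_1,h_2,\dots$ in the closed unit ball $B_X$ is a *$\theta$-chain for $A$* if, for every $n$,

$$\|A(u-w)\|\ge\theta\quad\text{for all } u\in\operatorname{conv}\{h_i:i\le n\},\ w\in\operatorname{conv}\{h_i:i>n\}.$$

Subsequences of a $\theta$-chain are $\theta$-chains. If a $\theta$-chain is cut into consecutive groups and one point is picked from the convex hull of each group, the result is again a $\theta$-chain.

Let $L(A,\theta)$ be the supremum of the lengths of the $\theta$-chains for $A$, and put

$$L_{X,Y}(\theta):=\sup\{L(A,\theta):A\in\mathcal L(X,Y),\ \|A\|\le1\}.$$

Clearly $L(cA,c\theta)=L(A,\theta)$ for $c>0$. The operators with $L(A,\theta)<\infty$ for all $\theta>0$ are known as *super weakly compact* or *uniformly convexifying* [2], and we take this as the definition. By a theorem of James [16], a Banach space is super-reflexive if and only if its identity operator has this property. Uniformly convex spaces and uniformly smooth spaces are super-reflexive.

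*A weakly compact operator has no infinite $\theta$-chain.* Indeed, the sequence $(Ah_i)$ would have a weak cluster point $e$. By Mazur's theorem, $e$ lies in the norm closure of $\operatorname{conv}\{Ah_i:i>n\}$ for every $n\ge0$. In particular, for large $n$, the distance from $e$ to $\operatorname{conv}\{Ah_i:i\le n\}$ is less than $\theta$. These two facts contradict the definition of a chain.

The space $Y$ has *cotype* $q\in[2,\infty)$ if there is a constant $C$ such that

$$\Big(\sum_k\|u_k\|^q\Big)^{1/q}\le C\,\mathbb E\Big\|\sum_k\pm u_k\Big\|$$

for all finite families in $Y$, the signs being independent and uniform. Hilbert spaces have cotype $2$, and $L^r$ has cotype $\max\{r,2\}$ for $1\le r<\infty$. The space $L^\infty(0,1)$ has no finite cotype.

Throughout, $\Omega$ is a measure space with $0<|\Omega|<\infty$. It may consist of finitely many atoms, such as the cells of a mesh. We use two classical results.

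*The Grothendieck–Maurey theorem* [7, Theorem 11.14]. If $Y$ has cotype $q$, then every bounded operator $A\colon L^\infty(\Omega)\to Y$ is $(q,2)$-summing. That is,

$$\Big(\sum_k\|Ah_k\|^q\Big)^{1/q}\le c_Y\|A\|\,\Big\|\Big(\sum_k h_k^2\Big)^{1/2}\Big\|_{L^\infty}\tag{5}$$

for all finite families $(h_k)$. The constant $c_Y$ depends on $Y$ and $q$, but not on $\Omega$. For Hilbert spaces, Grothendieck's value is $c_Y=\sqrt{\pi/2}$.

*The Maurey–Pisier theorem* [7, Theorem 14.1]. If $Y$ has no finite cotype, then for every $m$ there is a linear map $U_m\colon\mathbb R^m\to Y$ with

$$\tfrac12\|a\|_\infty\le\|U_ma\|\le\|a\|_\infty .\tag{6}$$

## 3. Mixed gradient-Tikhonov methods

Our methods access $F$ and $y^\delta$ only through the residual norm and its gradient. Fix a tolerance $\varepsilon\ge0$. An *evaluation* at $x$ returns a number $\beta$ and a functional $g=F'(x)^*f$, where $f\in Y^*$ satisfies $\|f\|\le1$ and

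$$\beta-\varepsilon\delta\le\langle f,F(x)-y^\delta\rangle\le\|F(x)-y^\delta\|\le\beta .\tag{7}$$

Any pair $(\beta,g)$ of this form is a *valid answer*. For $\varepsilon=0$, the number $\beta$ is the residual norm, and $\beta^{r-1}g$ is the usual gradient $F'(x)^*j_r(F(x)-y^\delta)$, with $j_r$ a selection of the duality mapping.

**Assumption 1.**

(a) *There is $\rho>R$ such that $B_\rho:=\{x:\|x-x_0\|\le\rho\}\subset \mathrm D(F)$. Equation* (1) *has a solution $x^+\in Q$ with $\Phi(x^+)<\infty$.*

(b) *For each $v\in B_\rho$, an operator $F'(v)\in\mathcal L(X,Y)$ with $\|F'(v)\|\le M$ is given, where $M>0$.*

(c) *(Tangential cone condition.) There is $0\le\eta<1$ such that, for all $v,w\in B_\rho$,*

$$\|F(v)-F(w)-F'(w)(v-w)\|\le\eta\|F(v)-F(w)\|.$$

(d) *With $\kappa:=(1+\eta)/(1-\eta)$,*

$$C_0:=1-\eta-\frac{1+\eta+\varepsilon}{\tau}>0\qquad\text{and}\qquad 32\,\eta\kappa R\le C_0(\rho-R).$$

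Usually $F'$ is the Fréchet derivative, but we use only (b) and (c). In particular, $F'$ need not be continuous. For exact evaluations, the first condition in (d) is the requirement $\tau>(1+\eta)/(1-\eta)$ of [21]. The second asks for a sufficiently good initial guess, and it is void for linear problems.

We write

$$A:=F'(x^+),\qquad K:=\frac{MR}{C_0\delta}.$$

If an evaluation gives $\beta\le\tau\delta$, then the discrepancy principle holds at $x$. Otherwise we work with the *normalized gradient*

$$\Psi:=\frac{g}{C_0\beta},\qquad\text{which satisfies }\|\Psi\|\le K/R.$$

The next lemma contains all that the two methods need to know about $F$.

**Lemma 2.** *Let Assumption 1 hold, and let an evaluation at $x\in Q$ give $\beta>\tau\delta$. Then*

$$\langle\Psi,x-z\rangle\ge1\qquad\text{for all } z\in S^\delta,\tag{8}$$

$$|\langle\Psi,h\rangle|\le\frac{\|Ah\|}{C_0\delta}+\frac{\|h\|}{8R}\qquad\text{for all } h\in X.\tag{9}$$

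*Proof.* For $z\in S^\delta$, the cone condition and (7) give

$$\begin{aligned}\langle g,x-z\rangle&\ge\langle f,F(x)-F(z)\rangle-\eta\|F(x)-F(z)\|\\&\ge\beta-\varepsilon\delta-\delta-\eta(\beta+\delta)\ge C_0\beta .\end{aligned}$$

This is (8).

By homogeneity, it suffices to prove (9) for $\|h\|=\rho-R$. Then $v:=x+h\in B_\rho$. Put $a:=\|F(v)-F(x)\|$ and $d:=\|F(x)-y\|$, and note that $d\le\beta+\delta\le2\beta$. The cone condition at $w=x^+$ yields

$$\|F(v)-y-A(v-x^+)\|\le\eta(a+d),\qquad\|F(x)-y-A(x-x^+)\|\le\eta d .$$

Subtracting the two vectors shows that $(1-\eta)a\le\|Ah\|+2\eta d$. The cone condition at $w=x$ now gives

$$\|F'(x)h\|\le(1+\eta)a\le\kappa\|Ah\|+4\eta\kappa\beta .$$

Divide by $C_0\beta$. By Assumption 1(d), we have $\beta>\tau\delta>\kappa\delta$ and $4\eta\kappa/C_0\le(\rho-R)/(8R)$. This proves (9). $\square$

### 3.1. Arbitrary Banach spaces

By (8), each evaluation produces a half-space containing $S^\delta$. Our first method alternates between two operations. It nearly minimizes $\Phi$ over the half-spaces found so far, and it performs gradient steps in the convex hull of these near-minimizers. We write $[s]_+:=\max\{s,0\}$.

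> **Algorithm 1.** Set $P:=Q$. For $n=1,2,\dots$, perform the following *stage*.
>
> 1. Choose $v_n\in P$ with $\Phi(v_n)\le\inf_P\Phi+\nu$. Set $x:=v_n$, $k:=0$ and $s_1:=\dots:=s_n:=0$.
> 2. Evaluate at $x$. If $\beta\le\tau\delta$, return $x^\delta:=x$ and stop.
> 3. Update
> $$P:=\{v\in P:\langle\Psi,x-v\rangle\ge1\},\qquad k:=k+1,$$
> $$s_i:=s_i+\langle\Psi,x-v_i\rangle\quad(i=1,\dots,n).$$
> 4. If $\max_i s_i\le k/2$, end the stage. Otherwise set $x:=\sum_i[s_i]_+v_i\big/\sum_i[s_i]_+$ and go to step 2.

Step 1 is a convex problem on $Q$ with finitely many linear constraints. It does not involve $F$, and its infimum need not be attained.

### 3.2. The space $L^\infty$

In $L^\infty$ it is unnecessary to store the half-spaces. A single weight-function can take their place.

**Assumption 3.**

(a) *$X=L^\infty(\Omega)$, and $F'(x)^*Y^*\subset L^1(\Omega)$ for all $x\in Q$.*

(b) *The sets $Q_t:=\{x\in Q:\Phi(x)\le t\}$ are closed under a.e. convergence, $\Phi(x_0)=0$, and a number $C_1>0$ with $\Phi(x^+)\le C_1$ is known.*

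Part (a) is typical of coefficient problems, where gradients are products of two $L^2$-functions. Part (b) allows, for instance, $L^p$-norms of $x-x_0$ and its total variation. The bound $C_1$ is also required in [21].

For a positive $\omega\in L^1(\Omega)$, let $L^2_\omega$ be the Hilbert space with norm $\|x\|_\omega^2:=\int_\Omega\omega x^2$.

> **Algorithm 2.** A *run at level $t>0$* starts from $x_1:=x_0$ and the constant weight $\omega_0:=(24R|\Omega|)^{-1}$. For $k=1,2,\dots$:
>
> 1. Evaluate at $x_k$. If $\beta\le\tau\delta$, the run *succeeds* and returns $x_k$.
> 2. With the normalized gradient $\Psi_k$, set $\omega_k:=(\omega_{k-1}^2+\Psi_k^2)^{1/2}$ pointwise.
> 3. Let $x_{k+1}$ be the projection of $x_k-R\Psi_k/\omega_k$ onto $Q_t$ in $L^2_{\omega_k}$.
> 4. If $3R\int_\Omega\omega_k<k$, the run *fails* and stops.
>
> Perform a run at level $C_1$ and set $t_-:=0$, $t_+:=C_1$. While $t_+-t_->\nu$, perform a run at level $t:=(t_-+t_+)/2$, and set $t_+:=t$ after a success and $t_-:=t$ after a failure. The output $x^\delta$ is the result of the last successful run.

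Step 3 is a gradient step for a Tikhonov functional, with the penalty treated implicitly. Indeed, since $\Phi(x_0)<t$, there is a Lagrange multiplier $\alpha_k\ge0$ such that $x_{k+1}$ minimizes

$$\langle\Psi_k,x\rangle+\alpha_k\Phi(x)+\frac1{2R}\|x-x_k\|_{\omega_k}^2$$

over the points of $Q$ where $\Phi$ is finite. For example, if $\Phi(x)=\frac12\|x-x_0\|_{L^2}^2$, then $x_{k+1}-x_0$ is the pointwise truncation to $[-R,R]$ of

$$\frac{\omega_k(x_k-x_0)-R\Psi_k}{\omega_k+R\alpha_k}.$$

If $\Phi=0$, step 3 is a plain truncation, and the first run already gives (4). The experiments in [21] use a fixed weight, taken from [29], to reduce the influence of the mesh. Here the weight is built from the gradients during the iteration.

## 4. Convergence analysis

All upper bounds below hold for every $\varepsilon\ge0$ allowed by Assumption 1 and for every choice of valid answers.

**Theorem 4 (Termination in arbitrary spaces).** *Let $X$ and $Y$ be Banach spaces, let $\Phi$ be convex, and let Assumption 1 hold. Then Algorithm 1 is well-defined, and:*

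- *if it stops, its output satisfies* (4)*;*
- *it stops whenever $A=F'(x^+)$ is weakly compact;*
- *if $L:=L\big(A,C_0\delta/(4R)\big)$ is finite, it stops after at most*

$$L\,\lceil16K^2L\rceil\tag{10}$$

*evaluations.*

*Proof.* By (8), the convex set $P$ always contains $S^\delta$, which contains $x^+$. Hence $v_n$ can be chosen, and $\Phi(v_n)\le m^\delta+\nu$. Every evaluation point is a convex combination of the $v_i$. It therefore lies in $Q$ and obeys the same bound on $\Phi$. This proves the first assertion.

We next bound the length of stage $n$. Let $d_i:=\langle\Psi,x-v_i\rangle$ be the increments in step 3, so that $|d_i|\le2K$. The choice of $x$ ensures that $\sum_i[s_i]_+d_i=0$ before the update. Thus

$$\sum_i[s_i+d_i]_+^2\le\sum_i([s_i]_++d_i)^2\le\sum_i[s_i]_+^2+4K^2n .$$

After $k$ updates we have $\max_is_i\le2K\sqrt{nk}$, which is at most $k/2$ once $k\ge16K^2n$. So stage $n$ uses at most $\lceil16K^2n\rceil$ evaluations.

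Suppose now that $v_1,\dots,v_m$ have been generated, and fix $n<m$. Let $x^{(1)},\dots,x^{(k)}$ be the evaluation points of stage $n$, with normalized gradients $\Psi^{(j)}$. Consider the affine function

$$\ell(v):=\frac1k\sum_{j=1}^k\langle\Psi^{(j)},x^{(j)}-v\rangle .$$

For $i\le n$, the test in step 4 gives $\ell(v_i)=s_i/k\le\frac12$. For $i>n$, the point $v_i$ satisfies all constraints added in stage $n$, so $\ell(v_i)\ge1$.

Take $u\in\operatorname{conv}\{v_1,\dots,v_n\}$ and $w\in\operatorname{conv}\{v_{n+1},\dots,v_m\}$. Since $\|u-w\|\le2R$, estimate (9) gives

$$\frac12\le\ell(w)-\ell(u)=\frac1k\sum_{j=1}^k\langle\Psi^{(j)},u-w\rangle\le\frac{\|A(u-w)\|}{C_0\delta}+\frac14 .$$

Consequently, the vectors $(v_i-x_0)/R$ form a $\theta$-chain for $A$ with $\theta=C_0\delta/(4R)$. If $A$ is weakly compact, this chain is finite by Section 2. If $L<\infty$, there are at most $L$ stages, and (10) follows. $\square$

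**Remark 5.** If $F(Q)$ is relatively compact, Algorithm 1 stops and attains (4) even without the second condition in Assumption 1(d). That condition was used only for (9). The first evaluation of stage $n$ takes place at $v_n$, so for $m>n$,

$$1\le\langle\Psi^{(1)},v_n-v_m\rangle\le\frac{1+\eta}{C_0\tau\delta}\,\|F(v_n)-F(v_m)\|.$$

The points $F(v_n)$ are thus uniformly separated, and there are only finitely many of them.

The bound (10) can be very large. In $L^\infty$, the second method gives a polynomial one.

**Theorem 6 (Termination in $L^\infty$).** *Let Assumptions 1 and 3 hold, and let $0<\nu\le C_1$. For every Banach space $Y$, each run of Algorithm 2 is finite and the first run succeeds. After $1+\lceil\log_2(C_1/\nu)\rceil$ runs, the algorithm returns a point satisfying* (4)*. If $Y$ has cotype $q$, each run uses at most*

$$1+\Big(\frac{6\,c_YMR}{C_0\,\delta}\Big)^q\tag{11}$$

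*evaluations.*

*Proof.* Each $\omega_k$ is integrable, and $\omega_k\ge\omega_0>0$. The set $Q_t$ is convex and contains $x_0$. It is closed in $L^2_{\omega_k}$, because convergent sequences in this space have a.e. convergent subsequences. Since $|\Psi_k|\le\omega_k$, step 3 is well-defined.

*A failure implies $Q_t\cap S^\delta=\emptyset$.* Let $z\in Q_t$ and $D_k:=\|x_{k+1}-z\|_{\omega_k}^2$ for $k\ge0$. Projections are non-expansive, so

$$D_k\le\|x_k-z\|_{\omega_k}^2-2R\langle\Psi_k,x_k-z\rangle+R^2\int_\Omega\frac{\Psi_k^2}{\omega_k}.\tag{12}$$

Pointwise we have $|x_k-z|\le2R$ and

$$\frac{\Psi_k^2}{\omega_k}=\frac{\omega_k^2-\omega_{k-1}^2}{\omega_k}\le2(\omega_k-\omega_{k-1}).$$

Hence (12) gives

$$D_k+2R\langle\Psi_k,x_k-z\rangle\le D_{k-1}+6R^2\int_\Omega(\omega_k-\omega_{k-1}).\tag{13}$$

Summing, and using $D_0\le4R^2\int_\Omega\omega_0$, we obtain

$$\sum_{k=1}^n\langle\Psi_k,x_k-z\rangle\le3R\int_\Omega\omega_n .\tag{14}$$

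If $z$ also belongs to $S^\delta$, the left side is at least $n$ by (8). The run then cannot fail.

*Growth of the weights.* Suppose that the first $n$ evaluations of a run have not led to success. Put $h_k:=\Psi_k/\omega_n$ for $k\le n$. Then $\sum_kh_k^2\le1$ pointwise, and

$$\int_\Omega\omega_n=\int_\Omega\frac{\omega_0^2}{\omega_n}+\sum_{k=1}^n\langle\Psi_k,h_k\rangle .$$

The first term is at most $1/(24R)$. Applying (9) to the others gives

$$3R\int_\Omega\omega_n\le\frac18+\frac{3n}8+\frac{3R}{C_0\delta}\sum_{k=1}^n\|Ah_k\|\le\frac n2+\frac{3R}{C_0\delta}\sum_{k=1}^n\|Ah_k\| .\tag{15}$$

Although the gradients were computed at different points, only the single operator $A$ appears here.

If $Y$ has cotype $q$, then Hölder's inequality and (5) give $\sum_k\|Ah_k\|\le c_YMn^{1-1/q}$. The right side of (15) is therefore less than $n$ as soon as $n>(6c_YK)^q$. The run has ended by that step, which proves (11).

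For general $Y$, the set $A^*B_{Y^*}\subset L^1(\Omega)$ is weakly compact, being a continuous image of the weak\* compact ball $B_{Y^*}$. By the Dunford–Pettis theorem it is uniformly integrable. Thus there is $c>0$ such that

$$\|Ah\|\le c\|h\|_{L^1}+\frac{C_0\delta}{12R}\|h\|_{L^\infty}\qquad\text{for all } h\in L^\infty(\Omega).$$

Since $\sum_k\|h_k\|_{L^1}\le|\Omega|\sqrt n$, the right side of (15) is at most $\frac34n+O(\sqrt n)$. Again the run is finite.

*The bisection.* The first run succeeds because $x^+\in Q_{C_1}\cap S^\delta$. A failure at level $t$ implies $t\le m^\delta$, so $t_-\le m^\delta$ throughout. The last successful run returns a point of $Q_{t_+}$ which satisfies the discrepancy principle. After $\lceil\log_2(C_1/\nu)\rceil$ bisections we have $t_+\le t_-+\nu\le m^\delta+\nu$, and (4) follows. $\square$

The algorithm does not use $M$, $q$ or $c_Y$, and the bound (11) does not depend on $\Omega$ or $\Phi$. For $Y=L^r$ with $1\le r\le2$, it is of order $\delta^{-2}$. We do not claim that the exponent $q$ is optimal.

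### 4.1. The admissible spaces

We now show that the chains in Theorem 4 obstruct every method, and not just ours.

By a *gradient method* we mean any deterministic rule which selects its evaluation points and its output from the previous answers. It may depend on the spaces, on $x_0$, on $\delta$ and on the constants in Assumption 1, and it may perform arbitrary computations. It must work for all valid answers.

Fix $x_0$ and constants $M,\rho,R,\eta,\tau,\varepsilon$ as in Assumption 1, **with $\varepsilon>0$**. We call the pair $(X,Y)$ *admissible* if, for every $\delta>0$, some gradient method reaches the discrepancy principle within a fixed number of evaluations for all problems satisfying (2) and Assumption 1 with these constants and $\Phi=0$.

**Lemma 7.** *Let $m,\lambda\in\mathbb N$ and $e>0$. Let $H$ be the convex hull of a $\theta$-chain of length $m^\lambda$, and let $\phi\colon H\to\mathbb R$ be convex with $\sup_H\phi-\inf_H\phi\le\lambda e$. Then $H$ contains a $\theta$-chain of length $m$ on whose convex hull the oscillation of $\phi$ is at most $e$.*

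*Proof.* We use induction on $\lambda$, the case $\lambda=1$ being trivial. Put $\sigma:=\sup_H\phi$, and cut the chain into $m^{\lambda-1}$ consecutive groups of length $m$. If $\phi\ge\sigma-e$ on the convex hull of some group, that group is the required chain.

Otherwise, the hull of each group contains a point with $\phi<\sigma-e$. These points form a $\theta$-chain of length $m^{\lambda-1}$. On its convex hull we have $\sigma-\lambda e\le\phi\le\sigma-e$, the upper bound by convexity. The induction hypothesis applies. $\square$

**Theorem 8 (Lower bound).** *Let $A\in\mathcal L(X,Y)$ with $\|A\|\le M$, let $\varepsilon,\delta>0$ and $N\in\mathbb N$, and put $\lambda:=\lceil2MR/(\varepsilon\delta)\rceil$. Suppose that*

$$L(A,3\tau\delta/R)\ge2^{\lambda^N}.$$

*Then no gradient method reaches the discrepancy principle within $N$ evaluations for all the linear problems $F=A$, $y^\delta=y=Ax^+$, $x^+\in Q$. This holds even if the method knows $A$.*

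*Proof.* Let $\theta:=3\tau\delta/R$. We answer the method so that the following holds after $j$ evaluations: there is a $\theta$-chain of length $2^{\lambda^{N-j}}$, with convex hull $H_j$, such that all answers so far are valid for every $x^+\in x_0+RH_j$. For $j=0$ this is the hypothesis.

Let $j<N$, and let $x$ be the next evaluation point. The convex function

$$\phi(h):=\|A(x-x_0-Rh)\|$$

has oscillation at most $2MR\le\lambda\varepsilon\delta$ on $H_j$. Lemma 7 gives a $\theta$-chain of length $2^{\lambda^{N-j-1}}$, with convex hull $H_{j+1}\subset H_j$, on which the oscillation is at most $\varepsilon\delta$.

Put $\beta:=\max_{H_{j+1}}\phi$. The convex set $\{A(x-x_0-Rh):h\in H_{j+1}\}$ has distance at least $\beta-\varepsilon\delta$ from the origin. By the Hahn–Banach theorem, some $f\in B_{Y^*}$ is at least $\beta-\varepsilon\delta$ on this set; if $\beta\le\varepsilon\delta$, take $f=0$. The answer $(\beta,A^*f)$ satisfies (7) for every $x^+\in x_0+RH_{j+1}$.

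When the method stops, after at most $N$ evaluations, a chain of length at least two remains. It provides two solutions which are consistent with all answers and whose data differ by at least $R\theta=3\tau\delta$. The image of the output cannot be within $\tau\delta$ of both. $\square$

**Theorem 9 (Characterization).** *Let $\varepsilon>0$, and let $\Omega$ contain arbitrarily many disjoint sets of positive measure.*

(a) *The pair $(X,Y)$ is admissible if and only if $L_{X,Y}(\theta)<\infty$ for every $\theta>0$. In that case Algorithm 1 attains* (4) *within a number of evaluations that does not depend on the problem, on $\Phi$ or on $\nu$.*

(b) *If $X$ or $Y$ is super-reflexive, then $(X,Y)$ is admissible.*

(c) *The pair $(L^1(\Omega),Y)$ is admissible if and only if $Y$ is super-reflexive.*

(d) *The pair $(L^\infty(\Omega),Y)$ is admissible if and only if $Y$ has finite cotype.*

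*In particular, for $1\le p,r\le\infty$, the pair $(L^p(0,1),L^r(0,1))$ is admissible exactly when*

$$(p,r)\notin\{(1,1),\ (1,\infty),\ (\infty,\infty)\}.$$

*Proof.* (a) The number $L$ in Theorem 4 is at most $L_{X,Y}(1/(4K))$, which proves sufficiency. Conversely, let $L_{X,Y}(\theta)=\infty$ and take $\delta\le MR\theta/(3\tau)$. For every $N$, some operator of norm at most $M$ satisfies the hypothesis of Theorem 8. The corresponding linear problems satisfy Assumption 1, so the pair is not admissible.

(b) Let $\|A\|\le1$. A $\theta$-chain for $A$ is a $\theta$-chain for the identity of $X$, and its image under $A$ is a $\theta$-chain for the identity of $Y$. Apply James' theorem and (a).

For the remaining parts, let $\Omega_1,\dots,\Omega_m$ be disjoint sets of positive measure.

(c) Sufficiency is contained in (b). Let $u_1,\dots,u_m$ be a $\theta$-chain for the identity of $Y$. The operator

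$$Ax:=\sum_i\Big(\int_{\Omega_i}x\Big)u_i$$

has norm at most one on $L^1(\Omega)$, and the functions $\chi_{\Omega_i}/|\Omega_i|$ form a $\theta$-chain for it. If the pair is admissible, $m$ is therefore bounded in terms of $\theta$, and $Y$ is super-reflexive.

(d) Suppose that $Y$ has no finite cotype. With $U_m$ from (6), define

$$Ax:=U_m\Big(\frac1{|\Omega_i|}\int_{\Omega_i}x\Big)_{i=1}^m,\qquad h_i:=\chi_{\Omega_1\cup\dots\cup\Omega_i}.$$

Then $\|A\|\le1$. On $\Omega_{n+1}$, the function $h_i$ equals $0$ for $i\le n$ and $1$ for $i>n$. So $h_1,\dots,h_m$ is a $\frac12$-chain for $A$. As $m$ is arbitrary, the pair is not admissible.

Now let $Y$ have cotype $q$, and take a $\theta$-chain of finite length $m$ for an operator $A$ with $\|A\|\le1$. Approximate its elements within $\theta/4$ by simple functions in the unit ball, all constant on the cells of one finite partition. This gives a $\frac\theta2$-chain for the restriction of $A$ to a finite-dimensional $L^\infty$-space, where Assumption 3(a) is automatic.

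Apply Theorem 6 to this restriction, with $\Phi=0$, $M=R=\varepsilon=1$, $\rho=2$, $\eta=0$, $\tau=3$ and $\delta=\theta/18$. The first run succeeds within a number $N$ of evaluations that depends only on $\theta$ and $Y$. Since $3\tau\delta/R=\theta/2$, Theorem 8 forces $m<2^{\lambda^N}$ with $\lambda=\lceil36/\theta\rceil$. Hence $L_{X,Y}(\theta)<\infty$. $\square$

Thus either of the two exponents $1.01$ used in [21] can be lowered to $1$, but not both. The pair $(L^\infty,L^1)$, which is the natural one for bounded coefficients and impulsive noise, is admissible.

**Remark 10.** Theorems 4 and 8 also settle the case of a single known linear operator. For $\varepsilon>0$, a bound that is uniform in the solution and the data exists for every $\delta$ if and only if the operator is super weakly compact. A positive tolerance is essential for this statement: for the identity of a strictly convex space, one exact evaluation reveals the data. We do not know whether the necessity in Theorem 9(a) persists for $\varepsilon=0$ in all spaces.

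In admissible pairs we can also return to the functional (3) and minimize it globally on $Q$, up to a constant factor.

**Corollary 11.** *Let $(X,Y)$ be admissible, let Assumption 1 hold, and fix $\delta_0,\nu>0$. Finitely many evaluations produce a finite set $W\subset Q$ such that, for all $\alpha>0$,*

$$\min_WT_\alpha\le(2\tau)^r\inf_QT_\alpha+\frac{(\tau\delta_0)^r}{r}+\alpha\nu .$$

*Proof.* By the cone condition, the residual on $Q$ is at most $\|F(x_0)-y^\delta\|+MR/(1-\eta)$. Choose $J\ge0$ such that $2^J\delta_0$ exceeds this number. Apply Algorithm 1 to the data $y^\delta$ with each of the noise levels $2^j\delta_0$, $0\le j\le J$. Abandon an attempt if $P$ becomes empty or the bound from Theorem 9(a) is exceeded. Let $W$ be the set of outputs.

Take $z\in Q$ with $\Phi(z)<\infty$, and let $j$ be minimal with $\|F(z)-y^\delta\|\le2^j\delta_0$. Theorem 4 applies to the $j$-th attempt with $x^+=z$ and $y=F(z)$. So this attempt returns a point $x$ with

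$$\|F(x)-y^\delta\|\le\tau\max\{\delta_0,\,2\|F(z)-y^\delta\|\},\qquad\Phi(x)\le\Phi(z)+\nu .$$

The assertion follows. $\square$

### 4.2. Regularization property

Once (4) is available, no stability of the individual iterates is needed. This is why we require no smoothness of $Y$ or $\Phi$ and no continuity of $F'$. Parts (a) and (b) below follow the usual arguments of variational regularization [13, 10]. The use of renormings to obtain norm convergence, as in (c), belongs to the regularizability theory of linear operators [28].

**Theorem 12 (Regularization property).** *Let Assumption 1 hold, let $\delta_j\to0$ and $\nu_j\to0$, and let $x^j\in Q$ satisfy* (4) *for data with noise level $\delta_j$ and for $\nu=\nu_j$.*

(a) *Suppose that an error functional $E$ and a non-decreasing function $\varphi$ satisfy the variational source condition*

$$E(x)\le\Phi(x)-\Phi(x^+)+\varphi(\|F(x)-y\|)\qquad\text{for all }x\in Q.$$

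*Then $E(x^j)\le\varphi((1+\tau)\delta_j)+\nu_j$.*

(b) *Let Assumption 3*(a) *hold, and let $\Phi(x)=\frac1p\|x-x_0\|_{L^p}^p+\Phi_0(x)$. Here $1<p<\infty$, and $\Phi_0\ge0$ is convex with sublevel sets closed under a.e. convergence. Then* (1) *has a unique solution of minimal penalty in $Q$, and $x^j$ converges to it in $L^s(\Omega)$ for every $1\le s<\infty$.*

(c) *Let $X=Z^*$ be a dual space with $A^*Y^*\subset Z$, and let $x^+$ be the only solution in $Q$. Let $V_1\subset V_2\subset\cdots$ be finite-dimensional subspaces of $X$, and let*

$$\Phi(x)=\sum_{i=1}^\infty2^{-i}\operatorname{dist}(x-x_0,V_i).\tag{16}$$

*If $x^+-x_0$ lies in the norm closure of $\bigcup_iV_i$, then $\|x^j-x^+\|_X\to0$.*

*Proof.* Every solution in $Q$ belongs to $S^{\delta_j}$. Hence (4) gives

$$\|F(x^j)-y\|\le(1+\tau)\delta_j,\qquad\Phi(x^j)\le\Phi(z)+\nu_j\quad\text{for every solution }z\in Q.\tag{17}$$

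This proves (a).

For $x\in Q$, the cone condition gives

$$(1-\eta)\|F(x)-y\|\le\|A(x-x^+)\|\le(1+\eta)\|F(x)-y\|.$$

Thus $A(x^j-x^+)\to0$. In both (b) and (c), the operator $A$ is weak\*-to-weak continuous. So every weak\* cluster point $z$ of $(x^j)$ satisfies $A(z-x^+)=0$, and is therefore a solution in $Q$.

(b) The set $Q$ is weakly compact in $L^p$, and on $Q$ weak convergence in $L^p$ coincides with weak\* convergence in $L^\infty$. Both summands of $\Phi$ are weakly lower semicontinuous, because their sublevel sets are convex and closed in $L^p$.

Every subsequence of $(x^j)$ has a further subsequence converging weakly to a solution $z$. By (17), this solution has minimal penalty, and $\Phi(x^j)\to\Phi(z)$ along that subsequence. Strict convexity of $\Phi$ on the convex set of solutions with finite penalty shows that $z$ is unique.

Since both summands are lower semicontinuous and their sum converges, each of them converges. In particular $\|x^j-x_0\|_{L^p}\to\|z-x_0\|_{L^p}$, and uniform convexity of $L^p$ gives $x^j\to z$ in $L^p$. As the limit is unique, the whole sequence converges. Boundedness in $L^\infty$ extends the convergence to every $L^s$ with $s<\infty$.

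(c) The set $Q$ is weak\* compact and the solution is unique, so $x^j\to x^+$ weak\*. Put $d_i(x):=\operatorname{dist}(x-x_0,V_i)$. This function is weak\* lower semicontinuous, since its sublevel sets $x_0+V_i+tB_X$ are sums of a weak\* closed set and a weak\* compact set. By (17) and Fatou's lemma,

$$\limsup_j2^{-i}d_i(x^j)\le\Phi(x^+)-\sum_{l\ne i}2^{-l}d_l(x^+)=2^{-i}d_i(x^+).$$

Fix $i$, and choose $e^j\in V_i$ nearest to $x^j-x_0$. This sequence is bounded in a finite-dimensional space. So every subsequence has a further subsequence along which $e^j\to e$ for some $e\in V_i$. Along it,

$$\|x^+-x_0-e\|\le\limsup_j\|x^j-x_0-e\|\le d_i(x^+),$$

where the first inequality is weak\* lower semicontinuity of the norm. It follows that

$$\limsup_j\|x^j-x^+\|\le2d_i(x^+)$$

for the whole sequence. Now let $i\to\infty$. $\square$

**Remark 13.** In $L^\infty$, the penalty (16) satisfies Assumption 3(b) with $C_1=R$, because a.e. convergence in $Q$ implies weak\* convergence. Let $V_i$ consist of the piecewise constant functions on nested triangulations of a polygon, with mesh size tending to zero. Then (c) gives *uniform* convergence whenever $x^+-x_0$ is the sum of a function in $C(\overline\Omega)$ and a function in some $V_i$.

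A separability restriction cannot be avoided when $Y$ is separable. If any reconstruction rule converges in norm to $x^+$ for all choices of noise, then $x^+$ is a limit of its outputs for noise levels $1/j$ and data from a fixed countable dense set. The set of such solutions is separable.

## 5. An example: identification of a conductivity

We verify the hypotheses for the conductivity equation with an interior measurement, where the cone condition follows from a standard energy estimate. We make no claim about the cone condition for boundary measurements.

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. Let $Y$ be a closed subspace of $\{u\in H^1(\Omega):\int_{\partial\Omega}u=0\}$, with norm $\|\nabla u\|_{L^2}$. Fix $b\in Y^*$, representing a boundary current or an interior source. Define $F(\gamma):=u_\gamma\in Y$ by

$$\int_\Omega\gamma\nabla u_\gamma\cdot\nabla\phi=\langle b,\phi\rangle\qquad\text{for all }\phi\in Y.$$

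Let $X$ be $L^\infty(\Omega)$ or its subspace of piecewise constant functions on any mesh. Since $Y$ may be a finite element space, this includes all conforming discretizations.

Suppose that $x_0\ge a>0$ and $\rho<a$. For $w\in B_\rho$, the derivative $u'=F'(w)h$ solves

$$\int_\Omega w\nabla u'\cdot\nabla\phi=-\int_\Omega h\nabla u_w\cdot\nabla\phi\qquad\text{for all }\phi\in Y.$$

Hence Assumption 1(b) holds with $M=\|b\|/(a-\rho)^2$ for $b\ne0$. The remainder $e:=u_v-u_w-F'(w)(v-w)$ satisfies

$$\int_\Omega w\nabla e\cdot\nabla\phi=-\int_\Omega(v-w)\nabla(u_v-u_w)\cdot\nabla\phi .$$

Testing with $\phi=e$ gives the cone condition with constant $2\rho/(a-\rho)$.

For $f\in Y^*$, let $\psi\in Y$ solve the state equation with conductivity $w$ and right-hand side $f$. Then $F'(w)^*f$ is represented by $-\nabla u_w\cdot\nabla\psi\in L^1(\Omega)$, so Assumption 3(a) holds.

Without optimizing constants, take $R\le a/202$, $\rho=2R$, $\eta=1/50$, $\tau=4$ and $\varepsilon\le1/10$. Then $C_0\ge0.7$ and $32\eta\kappa<0.67$, which gives Assumption 1(d). Suppose that the true conductivity lies in $Q$ and that the penalty satisfies Assumption 3(b). By Theorem 6 with $q=2$ and $c_Y=\sqrt{\pi/2}$, each run needs at most

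$$1+\Big(\frac{\|b\|}{a\delta}\Big)^2$$

evaluations. Each evaluation consists of one forward and one adjoint solve. The bound does not depend on the mesh, and it uses no regularity of the conductivity or of the potential beyond the energy estimate.

In this generality the problem cannot be moved to $L^p$ with $p<\infty$. Take $\Omega=(0,1)$, the full space $Y$, and $\langle b,\phi\rangle=\int_0^1G\phi'$, where $G\in L^2$ belongs to no $L^s$ with $s>2$. Then

$$(F'(w)h)'=-\frac{Gh}{w^2},$$

so $F'(w)$ is unbounded with respect to every $L^p$-norm with $p<\infty$. Theorems 6 and 12 apply nonetheless.
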